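\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\w}{\varpi}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B_n}
\newcommand{\I}{\mathcal I_n}
\newcommand{\En}{\mathcal E_n}
\newcommand{\dd}{\mathsf d}

\title{Evidence for finiteness in infinite mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bayes factor of a finite mixture against a Dirichlet Process Mixture (DPM) is known to be consistent when the data come from a finite mixture. We show that it is inconsistent under the alternative once the number of components $K$ is selected by the evidence or given a geometric prior. For a normal location mixture whose mixing distribution is, say, uniform on an interval, it favours the false hypothesis of finiteness by a factor $n^{1/2+o(1)}$. In general the exponent is $\{1-\beta-\alpha(a-1)\}/2$, where $\alpha$ is the Dirichlet parameter, $\beta$ measures the tail of the prior on $K$ and $a$ the sparsity of the true mixing distribution. The Poisson prior is critical, and we determine the next term in that case. For kernels of finite smoothness, in any dimension, the wrong answer is supported by a factor exponential in a power of $n$. A prior on $K$ with $\beta>1$ restores consistency in all these settings. The proofs also yield the posterior limit of the concentration parameter and the posterior growth of $K$ in the normal model.
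\end{abstract}

\section{Introduction}

Whether a population consists of finitely many subgroups is a basic question in a mixture analysis. Each answer has a standard Bayesian model: the finite mixture (FM) with an unknown number of components $K$ \citep{MH}, and the Dirichlet Process Mixture (DPM). It is natural to decide between them by comparing their marginal likelihoods, or evidences.

\citet{HRR} develop estimators of both evidences, with two uses in view: choosing $K$, and testing the fit of a finite mixture against a DPM. They bound the DPM evidence from above when the data come from a finite mixture, and deduce that the Bayes factor is consistent under the null. A test must also reject the null when it is false. For a fixed $K$ this is routine, since the null model is then at a positive distance from the truth. In practice, however, $K$ is chosen from the same data, and finite mixtures are dense among all mixtures. General results on nonparametric Bayes factors \citep{GLV,MRM} work by separating the leading orders of the two log-evidences. For the normal mixtures studied here, both are equivalent to $-(\log n)^2/(4\log\log n)$, and a term of lower order decides the outcome.

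We compute this term in Section \ref{sec:normal}. If the true mixing distribution has a density bounded below on its supporting interval, the best finite mixture beats the DPM by a factor $n^{1/2+o(1)}$, whether the concentration parameter is fixed or learned. Theorem \ref{th:main} gives the exact exponent for general priors on $K$ and for mixing distributions with polynomially decaying atoms. Theorem \ref{th:poisson} settles the critical case of the Poisson prior. In Section \ref{sec:rough} we find the same critical tail for kernels of finite smoothness in any dimension. There, a continuous mixture produces far more evidence for finiteness than any finite mixture does. \citet{Don} showed that the number of components admits no nontrivial upper confidence bound, but that is not the cause of the failure. Our alternatives are fixed, and a lighter-tailed prior on $K$ detects all of them.

To our knowledge, the limit of this Bayes factor under such alternatives had not been determined. \citet{GR} compared the partition distributions of the two models and observed that the DPM favours unequal groups, which is one ingredient of our exponent. \citet{CCB} proved that the posterior of $K$ diverges under misspecification, and Theorem \ref{th:post} gives the speed in our setting. Recent asymptotics for the DPM concern the mixing measure \citep{OL,Asc} or the number of clusters \citep{ALRZ}.

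Our method is to write both priors in moment coordinates. Moment matrices and Gauss quadrature are established tools for mixtures \citep{Lin,WY}, and the change of variables that we use goes back to \citet{KS}. The reversed Kullback--Leibler divergence of Theorem \ref{th:poisson} also arises from Dirichlet weights in \citet{GNR}.

\section{Evidence for finite and Dirichlet Process mixtures}

Let $f_P(y)=\int f(y|\theta)\,dP(\theta)$, and let $y_1,\dots,y_n$ be i.i.d.\ from $f_0=f_{P_0}$. Under the prior $\Pi_K$,
$$P=\sum_{j=1}^K\w_j\delta_{\theta_j},\qquad (\w_1,\dots,\w_K)\sim\mathcal D(\alpha,\dots,\alpha),\qquad \theta_j\overset{i.i.d.}{\sim}G_0,$$
where $\alpha>0$ is fixed. Under $\Pi_{DP}$, $P\sim DP(M,G_0)$. We normalise the likelihood as $L_n(P)=\prod_i f_P(y_i)/f_0(y_i)$ and set
$$m_K=\int L_n\,d\Pi_K,\qquad m_{DP}=\int L_n\,d\Pi_{DP},\qquad m_{FM}=\sum_{K\ge1}\pi(K)m_K,\qquad BF=\frac{m_{FM}}{m_{DP}}.$$
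The prior $\pi$ on $K$ is positive and has a \emph{tail index}
$$\beta=\lim_{K\to\infty}\frac{-\log\pi(K)}{K\log K}\in[0,\infty).$$
Geometric, negative binomial and polynomial priors have $\beta=0$, Poisson priors have $\beta=1$, and $\pi(K)\propto(K!)^{-2}$ has $\beta=2$. Since $m_{FM}\ge\pi(K)m_K$, the result of \citet{HRR} gives $BF\to\infty$ for every such $\pi$ when $P_0$ is finite and their assumptions hold. Consistency under the alternative means that $BF\to0$ when $P_0$ has infinite support.

The following inequality holds for every kernel, base measure and dataset.

\begin{proposition}\label{prop:univ}
There is a constant $C=C(\alpha,M)$ such that $m_K\le(CK)^Kn^Mm_{DP}$ for all $K$ and $n$.
\end{proposition}

\begin{proof}
Both evidences average the same function of the partition of the data. For a partition with $b\le K$ blocks of sizes $n_1,\dots,n_b$, the ratio of the prior probabilities is
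$$\frac{K!}{(K-b)!\,M^b}\,\frac{(M)_n}{(K\alpha)_n}\prod_{j=1}^b\frac{(\alpha)_{n_j}}{(n_j-1)!},$$
where $(x)_n=\Gamma(x+n)/\Gamma(x)$. The product is at most $C^b\prod_j n_j^\alpha\le C^b(n/b)^{b\alpha}$. It remains to use $(M)_n\le C\Gamma(n)n^M$, $(K\alpha)_n\ge(b\alpha)_n\ge\Gamma(n)n^{b\alpha}/\{2\Gamma(b\alpha)\}$ and $\Gamma(b\alpha)\le C^bb^{b\alpha}$.
\end{proof}

\section{Asymptotic behaviour of the Bayes factor for normal mixtures}\label{sec:normal}

\subsection{Limit of the Bayes factor}

Throughout, $c$ and $C$ are positive constants that may change from line to line.

\medskip\noindent\textbf{Assumption A1} [Model] The kernel $f(\cdot|\theta)$ is the $\mathcal N(\theta,s^2)$ density, with $s$ known. The base measure $G_0$ has a continuous positive density $g_0$ on a compact interval $\Theta$.

\medskip\noindent\textbf{Assumption A2} [Sparsity index $a\ge1$] The support of $P_0$ is a nondegenerate interval $J$ in the interior of $\Theta$, and $P_0(I)\ge c|I|^C$ for every interval $I\subset J$. For each $\epsilon>0$ there is $\delta>0$ such that, when $J$ is cut into $q$ equal cells, all but $O(q^{1-\delta})$ of them have mass between $q^{-a-\epsilon}$ and $q^{-a+\epsilon}$.

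\begin{remark}
Suppose that the absolutely continuous part of $P_0$ has a density $p_0$ with $\int_Jp_0^{-\eta}<\infty$ for some $\eta>0$. Then A2 holds with $a=1$. The lower bounds follow from Jensen's inequality, $P_0(I)\ge|I|^{1+1/\eta}(\int_Ip_0^{-\eta})^{-1/\eta}$, and at most $q^{1-\epsilon}$ cells can have mass above $q^{-1+\epsilon}$. This covers uniform, Beta and truncated normal distributions.
\end{remark}

\begin{remark}\label{rem:PY}
Let $P_0=\sum_j\w_j^0\delta_{\theta_j^0}$, with $\w_j^0=j^{-a+o(1)}$, $a>1$, and atoms drawn independently from a density bounded below on $J$. Then A2 holds almost surely with index $a$. Indeed, by the Borel--Cantelli lemma, the first $q\log^2q$ atoms meet every cell for large $q$. The atoms of rank above $q^{1-\delta}$ have total mass $q^{(1-\delta)(1-a)+o(1)}$, which bounds the number of heavy cells when $\delta$ is small. A Pitman--Yor draw with discount $\sigma\in(0,1)$ has $a=1/\sigma$ \citep{PY}.
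\end{remark}

We say that $M$ is \emph{learned} if it has a prior with a positive continuous density on $(0,\infty)$, such as a Gamma prior. In that case $m_{DP}$ is integrated over $M$.

\begin{theorem}\label{th:main}
Under Assumptions A1 and A2, with $M$ fixed or learned,
$$\frac{\log BF}{\log n}\longrightarrow\frac{1-\beta-\alpha(a-1)}{2}\quad\text{in probability.}$$
The same limit, with $\beta=0$, holds when $BF$ is replaced with $\sup_Km_K/m_{DP}$.
\end{theorem}

\begin{remark}
With $a=1$, selecting $K$ by the evidence and then testing against the DPM accepts the finite mixture with probability tending to one, for all $\alpha$, $M$ and $G_0$. For the Pitman--Yor draws of Remark \ref{rem:PY} and $\alpha=1$, this procedure is consistent if $\sigma<1/2$ and inconsistent if $\sigma>1/2$. Any prior with $\beta>1$ is consistent against every $P_0$ satisfying A2.
\end{remark}

The exponent vanishes for a Poisson prior and $a=1$. To state the next term, write $J=[x_0-A,x_0+A]$, let $\mu_J$ be the arcsine distribution on $J$, and define
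$$\kappa(\theta)=\operatorname{arccosh}\max\{1,|\theta-x_0|/A\},\qquad\bar\kappa=\int\kappa\,dG_0>0,\qquad M^*=\frac1{2\bar\kappa}.$$
Let $\mathcal K=\int\log(d\mu_J/dP_0)\,d\mu_J$, with $\mathcal K=\infty$ if $\mu_J\not\ll P_0$.

\begin{theorem}\label{th:poisson}
Assume A1, A2, $\mathcal K<\infty$ and $\{K!\,\pi(K)\}^{1/K}\to\lambda\in(0,\infty)$. Then, in probability,
$$\frac{2\log\log n}{\log n}\,\log BF\longrightarrow\log\frac\lambda M+2M\bar\kappa+\log\frac{(\alpha/e)^\alpha}{\Gamma(\alpha)}-\alpha\mathcal K.$$
If $M$ is learned, the same holds with $M=M^*$ on the right-hand side.
\end{theorem}

\begin{remark}
A uniform $P_0$ has $\mathcal K=\log(4/\pi)$. With $\alpha=1$ and $M$ learned, the limit is $\log(\pi\lambda\bar\kappa/2)$. Take $\lambda=1$ and a uniform $G_0$ centred at $x_0$. The test is then consistent if $\Theta$ is twice as wide as $J$, and inconsistent if it is three times as wide.
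\end{remark}

\begin{theorem}\label{th:post}
Assume A1 and A2. If $M$ is learned, its posterior distribution concentrates at $M^*$. If $\beta>0$, the FM posterior distribution of $2K\log\log n/\log n$ concentrates at $1$. Both statements hold in probability.
\end{theorem}

The three theorems are proved in Appendix \ref{app:main}.

\subsection{Technical lemmas}

After an affine change of variables, we may assume that $J=[-2,2]$. Let $T_0=1$ and $T_j(z+1/z)=z^j+z^{-j}$ define the monic Chebyshev polynomials, and put $u_j(P)=\int T_j\,d(P-P_0)$. For a finite measure $Q$, Heine's formula for the Hankel determinant reads
\begin{equation}\label{heine}
H_k(Q):=\det\Big(\int\theta^{i+j}dQ\Big)_{0\le i,j<k}=\frac1{k!}\int V^2\,dQ^{\otimes k},\qquad V=\prod_{i<j}(\theta_j-\theta_i).
\end{equation}
If $Q=\sum_{j\le k}\w_j\delta_{\theta_j}$, it equals $V^2\prod_j\w_j$. We write $P_S$ for the restriction of a discrete measure $P$ to a set $S$ of its atoms.

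The first lemma shows that the two priors carry the same Jacobian $H_k^{-2}$ in moment coordinates.

\begin{lemma}\label{lem:prior}
Let $P$ follow $\Pi_{DP}$, or $\Pi_K$ with $K=k+l$ and $l\ge0$. For every measurable $F\ge0$,
$$\E\sum_{|S|=k}F(P_S,P-P_S)=\E_R\int F(Q,R)\,\frac{D(Q)}{H_k(Q)^2}\,du.$$
Here $Q=\sum_{j\le k}\w_j\delta_{\theta_j}$ is the measure on $\Theta$ such that $Q+R$ has mass one and $(u_j(Q+R))_{1\le j<2k}=u$. The integral runs over those $u\in\mathbb R^{2k-1}$ for which $Q$ exists. The remainder is $R=\omega P'$, with $\omega$ and $P'$ independent, and
\begin{align*}
\text{for }\Pi_{DP}:\quad&\omega\sim\mathrm{Beta}(M,1),\ P'\sim\Pi_{DP},&D(Q)&=M^{k-1}\prod_jg_0(\theta_j),\\
\text{for }\Pi_K:\quad&\omega\sim\mathrm{Beta}(l\alpha,1),\ P'\sim\Pi_l,&D(Q)&=\frac{K!\,\Gamma(K\alpha)}{l!\,\Gamma(l\alpha+1)\Gamma(\alpha)^k}\prod_j\w_j^\alpha g_0(\theta_j),
\end{align*}
with $R=0$ if $l=0$.
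\end{lemma}

\begin{proof}
Put $\omega=1-\sum_{j\le k}\w_j$. Under $\Pi_{DP}$, ordered $k$-tuples of distinct atoms have intensity
\begin{equation}\label{palm}
M^k\omega^{M-1}\prod_{j\le k}\w_j^{-1}\,d\w_j\,G_0(d\theta_j),
\end{equation}
and the other atoms, renormalised, form an independent $DP(M,G_0)$. This is Mecke's formula for the Gamma process; see also \citet{Wat}. Under $\Pi_K$ with $l\ge1$, the intensity is
$$\frac{K!}{l!}\,\frac{\Gamma(K\alpha)}{\Gamma(\alpha)^k\Gamma(l\alpha)}\,\omega^{l\alpha-1}\prod_{j\le k}\w_j^{\alpha-1}\,d\w_j\,G_0(d\theta_j),$$
and the other atoms follow $\Pi_l$. On $\theta_1<\dots<\theta_k$, the map to the moments of $Q$ of orders $0,\dots,2k-1$ is injective. Its Jacobian is the confluent Vandermonde determinant $V^4\prod_j\w_j=H_k(Q)^2/\prod_j\w_j$. The moment of order $0$ is $1-\omega$. Given $R$, the others are mapped to $u$ by an affine map of determinant one. The case $l=0$ is the same with $\omega=0$.
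\end{proof}

We next fix the number of moments that the data can resolve. Let $\rho_j=s^{-j}/\sqrt{j!}$, and let $t$ be the largest integer with $\sqrt n\rho_{2t}\ge1$. Then
\begin{equation}\label{t}
t\sim\frac{\log n}{2\log\log n},\qquad t\log t\sim\tfrac12\log n.
\end{equation}
Choose an even integer $\Delta\sim\sqrt t\,(\log t)^{-2/3}$, and set $t_\pm=t\pm\Delta$ and $\xi=t^{-\Delta/4}$. With this choice, $\xi e^{C\sqrt t}\to0$ for every $C$, while $\Delta^2\log t$ and $\Delta\sqrt t$ are $o(t)$. For a large constant $C_1$, define
$$\B=\{P:\ \sqrt n\rho_j|u_j(P)|\le e^{C_1\sqrt t}\text{ for }1\le j<2t_+\}.$$

\begin{lemma}\label{lem:lik}
There are random variables $\I$, with $\log\I\sim-(\log n)^2/(4\log\log n)$ in probability, and random functions $\overline L,\underline L\ge0$ such that, for large $n$:
\begin{enumerate}
\item[(i)] every $P\in\B$ satisfies $|u_j(P)|\le\xi$ for $j\le2t-\Delta$, and $\int e^{2t_-\kappa}dP\le6$;
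\item[(ii)] $\sup_{P\notin\B}L_n(P)\le e^{-c\log^4n}$ with probability tending to one;
\item[(iii)] $L_n(P)\le\overline L(u_1(P),\dots,u_{2t_--1}(P))$ on $\B$, and $\int\overline L\le\I e^{o_P(t)}$;
\item[(iv)] $L_n(P)\ge\underline L(u_1(P),\dots,u_{2t_+-1}(P))$ for all $P$, $\underline L$ vanishes outside $[-\xi,\xi]^{2t_+-1}$, and $\int\underline L\ge\I e^{o_P(t)}$.
\end{enumerate}
\end{lemma}

The last lemma describes the measures $Q$ that matter. Let $N(P)$ be the least number of atoms whose removal leaves $P$ with mass at most $\exp(-3t^{7/8})$. We call a sequence of measures $Q$ \emph{equidistributed} if the unweighted empirical distribution of their atoms tends to $\mu_J$. All limits in the lemma are uniform over the measures concerned.

\begin{lemma}\label{lem:quad}
The following hold for large $n$.
\begin{enumerate}
\item[(i)] $t^{-(a-1+o(1))t}\le H_t(P_0)\le4^t$, and $H_{t_\pm}(P_0)=H_t(P_0)e^{o(t)}$.
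\item[(ii)] Let $k=t_+$, $u\in[-\xi,\xi]^{2k-1}$ and $\int e^{2k\kappa}dR\le\xi$. Then the measure $Q$ of Lemma \ref{lem:prior} exists and is equidistributed. Each of its weights exceeds $R(\Theta)$, and
$$H_k(Q)\sim H_k(P_0),\qquad\prod_j\w_j\ge H_t(P_0)(2t)^{-t}e^{o(t)}.$$
\item[(iii)] Let $k=t_-$ and let $P\in\B$ be discrete. Then $P$ has a set $S$ of $k$ atoms, all within $t^{-1/4}$ of $J$, such that
$$H_k(P_S)\ge\frac13\binom{k+N(P-P_S)}k^{-1}H_k(P_0).$$
\item[(iv)] If the binomial coefficient in (iii) is at most $t^t$, then $P_S$ is equidistributed and its weights satisfy $\prod_j\w_j\le t^{-(a+o(1))t}$. If $\mathcal K<\infty$, they also satisfy $\prod_j\w_j\le t^{-t}e^{-t\mathcal K+o(t)}$.
\end{enumerate}
\end{lemma}

Lemmas \ref{lem:lik} and \ref{lem:quad} are proved in Appendices \ref{app:lik} and \ref{app:quad}.

\section{Asymptotic behaviour for kernels of finite smoothness}\label{sec:rough}

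The critical value $\beta=1$ is not specific to the normal kernel or to dimension one. Let $\dd(P,Q)^2=\int(f_P-f_Q)^2/f_0$, and let $e_K(P)$ be the $\dd$-distance from $P$ to the probability measures with at most $K$ atoms.

\medskip\noindent\textbf{Assumption B1} [Regularity] The set $\Theta$ is a compact cube in $\mathbb R^d$, on which $G_0$ has a density bounded away from zero. For all $y$, $|\log f(y|\theta)-\log f(y|\theta')|\le C\|\theta-\theta'\|$.

\medskip\noindent\textbf{Assumption B2} [Approximation rate] For some $\gamma>0$ and all $K$, $\sup_Pe_K(P)\le CK^{-\gamma}$ and $e_K(P_0)\ge cK^{-\gamma}$.

\begin{remark}\label{rem:matern}
Let $f(y|\theta)=f(y-\theta)$, where $f$ has Fourier transform $(1+\|\zeta\|^2)^{-r/2}$ for an integer $r>d$. Suppose that $P_0$ dominates a multiple of Lebesgue measure on some ball. Then the kernel satisfies B1, and B2 holds with $\gamma=r/d$ (see Appendix \ref{app:rough}). The Laplace kernel is the case $d=1$, $r=2$.
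\end{remark}

\begin{theorem}\label{th:rough}
Assume B1 and B2, let $M$ be fixed and $\beta\ne1$. With probability tending to one,
$$c\,n^{1/(2\gamma+1)}(\log n)^{1-1/(2\gamma)}\le\operatorname{sign}(1-\beta)\log BF\le C\,n^{1/(2\gamma+1)}\log n.$$
\end{theorem}

\begin{remark}
Under B1, a finite $P_0$ gives $m_{DP}\ge n^{-C}$, hence $\log BF\le C\log n$ with probability tending to one. For the Laplace kernel and a geometric prior on $K$, a uniform $P_0$ gives $\log BF=n^{1/5+o(1)}$.
\end{remark}

\section{Conclusion and perspectives}

The evidence can be used to select $K$, and it can be used to test a given $K$ against a DPM, but the two steps do not combine into a consistent test of finiteness. The reason is that the Dirichlet Process pays a factor of about $1/t!$ for producing $t$ atoms of comparable weights, and a finite mixture with $t$ components does not. The comparison is balanced only when the prior on $K$ charges the same price. A prior such as $\pi(K)\propto(K!)^{-2}$ keeps consistency under the null and restores it under all the alternatives considered here. It requires no new computation, since it only reweights the evidences $m_K$.

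Our limit theorems assume a compact parameter space. For the normal kernel the expansions are in $t$, which grows slowly with $n$, so they should not be read as finite-sample approximations. Multivariate normal and location--scale mixtures are covered by Proposition \ref{prop:univ} only, and the limit of their Bayes factor remains open.

\appendix

\section{Proof of Lemma \ref{lem:lik}}\label{app:lik}

Norms and inner products are those of $L^2(f_0)$ unless stated otherwise.

\paragraph{Expansion of the kernel.} The kernel is entire in $\theta$, so $f(y|\theta)/f_0(y)=\sum_{j\ge0}T_j(\theta)\psi_j(y)$ uniformly on $\Theta$. Hence
$$\frac{f_P}{f_0}-1=\sum_{j\ge1}u_j(P)\psi_j,\qquad\psi_j=\frac1{2f_0}\int T_j(\theta)f(\cdot|\theta)\,d\mu_J(\theta),$$
and each $\psi_j$, $j\ge1$, has mean zero. By Rodrigues' formula, $\psi_jf_0$ is the average of $\partial_\theta^jf(\cdot|\theta)/j!$ under the density proportional to $(4-\theta^2)^{j-1/2}$ on $J$. We have $\partial_\theta^jf(y|\theta)=s^{-j}He_j((y-\theta)/s)f(y|\theta)$, with $He_j$ the Hermite polynomial. Any two mixtures over $\Theta$ have ratio at most $e^{C(1+|y|)}$. For a standard normal $X$,
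$$\E\,He_j(X)^2e^{xX}=e^{x^2/2}j!\sum_i\binom ji\frac{x^{2i}}{i!}\le j!\,e^{x^2/2+2|x|\sqrt j},$$
and hypercontractivity gives $\{\E\,He_j(X)^8\}^{1/8}\le7^{j/2}\sqrt{j!}$. Therefore
\begin{equation}\label{psi}
\|\psi_j\|\le\rho_je^{C\sqrt j},\qquad\|\psi_j\|_{L^4(f_0)}\le C^j\rho_j.
\end{equation}

Let $\tilde T_j(y)$ be obtained from $T_j$ by replacing each $\theta^i$ with $s^iHe_i(y/s)$. Then $\int\tilde T_jf(\cdot|\theta)=T_j(\theta)$, so $\langle\tilde T_j,\psi_i\rangle=\delta_{ij}$. The coefficient of $\theta^{j-i}$ in $T_j$ is at most $2^i\binom ji$ in modulus, and $\binom ji\rho_j/\rho_{j-i}\le(\sqrt j/s)^i/i!$. Thus $\|\tilde T_j\|_{L^2(f_P)}\le e^{C\sqrt j}/\rho_j$ for every $P$. By the Cauchy--Schwarz inequality, for every finite sum $\sum_iu_i\psi_i$ and every $P$,
\begin{equation}\label{dual}
\rho_j|u_j|\le e^{C\sqrt j}\Big\|\sum_iu_i\psi_i\Big\|,\qquad\rho_j|u_j(P)|\le e^{C\sqrt j}d_H(f_P,f_0),
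\end{equation}
where $d_H$ is the Hellinger distance.

\paragraph{Parts (i) and (ii).} Since $\rho_{j-1}/\rho_j=s\sqrt j$, for large $n$,
$$\sqrt n\rho_j\ge t^{\Delta/3}\ \ (j\le2t-\Delta),\qquad\sqrt n\rho_j\le t^{2\Delta}\ \ (j\ge2t_-),\qquad\sqrt n\rho_j\le t^{-(j-2t)/3}\ \ (j\ge2t_+).$$
The first bound gives the first claim in (i). The second claim follows from $e^{2t_-\kappa}\le T_{2t_-}+3$.

By \eqref{dual}, $\B$ contains the Hellinger ball of radius $(\log n)^2/\sqrt n$. The Hellinger bracketing entropy of the model at scale $\epsilon$ is $O(\log^2(1/\epsilon))$ \citep[Theorem 3.1]{GV}. The likelihood ratio inequality of \citet[Theorem 1]{WS} then gives (ii).

\paragraph{Quadratic expansion.} For $P\in\B$, write $f_P/f_0-1=h_u+r_P$, with $h_u=\sum_{1\le j<2t_+}u_j\psi_j$. By (i) and $|T_j|\le2e^{j\kappa}$, we have $|u_j(P)|\le C^{j-2t}$ for $j\ge2t_+$. Hence
$$\sqrt n\sum_{j\ge2t_+}\sup_{\B}|u_j|\,\|\psi_j\|\le\xi.$$
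Taking expectations term by term shows that $\sum_ir_P(y_i)$ and $\{\sum_ir_P(y_i)^2\}^{1/2}$ are $O_P(\xi)$, uniformly on $\B$.

By \eqref{psi}, $\sqrt n\|h_u\|\le e^{C\sqrt t}$. Also $\sqrt n|h_u|\le e^{C_1\sqrt t}\sum_{j<2t_+}|\psi_j|/\rho_j$, a function with $L^4$ norm at most $C^t=n^{o(1)}$. So $\sum_i|h_u(y_i)|^3=o_P(1)$ uniformly. Bounding the variance of each $\sum_i\psi_j(y_i)\psi_l(y_i)$ by \eqref{psi} gives $\sum_ih_u(y_i)^2=n\|h_u\|^2+o_P(1)$ uniformly. A Taylor expansion of the logarithm now yields, uniformly on $\B$,
\begin{equation}\label{lan}
L_n(P)=e^{o_P(1)}\Lambda(u),\qquad\Lambda(u)=\exp\{\sqrt n\langle Z,h_u\rangle-\tfrac n2\|h_u\|^2\}.
\end{equation}
Here $Z$ is the element of $W=\operatorname{span}(\psi_j:1\le j<2t_+)$ with $\langle Z,h\rangle=n^{-1/2}\sum_ih(y_i)$ on $W$. The expected squared norm of its projection on a subspace is the dimension of that subspace.

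Split $u=(u',u'')$ into its first $2t_--1$ and last $4\Delta$ coordinates. Let $Z'$ be the projection of $Z$ on $W'=\operatorname{span}(\psi_j:1\le j<2t_-)$, and let $\Sigma$ be the Gram matrix of these $\psi_j$. Define
$$\I=\int\Lambda(u',0)\,du'=e^{\|Z'\|^2/2}\det(n\Sigma/2\pi)^{-1/2}.$$
By \eqref{psi} and \eqref{dual}, the distance from $\psi_j$ to the span of its predecessors is $\rho_je^{O(\sqrt j)}$. Thus $\log\I=-\sum_{j<2t_-}\log(\sqrt n\rho_j)+O_P(t^{3/2})\sim-t^2\log t$, which is the stated equivalent.

\paragraph{Part (iii).} Round each coordinate $\sqrt n\rho_ju_j$ of $u''$ to a grid of mesh $e^{-C_2\sqrt t}$. For large $C_2$, this changes $\log\Lambda$ by $o_P(1)$ on $\B$. There are $e^{O(\Delta\sqrt t)}=e^{o(t)}$ possible rounded values. Let $\overline L(u')$ be $e^{o_P(1)}$ times the sum of $\Lambda(u',u'')$ over these values. Completing the square gives $\int\Lambda(u',u'')\,du'\le\I e^{\|Z-Z'\|^2/2}$ for every $u''$, and $\|Z-Z'\|^2=O_P(\Delta)$.

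\paragraph{Part (iv).} Let $U=\{u:\sqrt n\|h_{(u',0)}\|\le t,\ \|u''\|_\infty\le t^{-3\Delta}\}$. By \eqref{dual}, $U\subset[-\xi,\xi]^{2t_+-1}$, and every $P$ with coordinates in $U$ belongs to $\B$. By \eqref{lan}, we may take $\underline L=e^{o_P(1)}\Lambda\mathbf 1_U$. On $U$ we have $\sqrt n\|h_{(0,u'')}\|\le\xi$, so $\Lambda(u)=e^{o_P(1)}\Lambda(u',0)$. Under the density $\Lambda(\cdot,0)/\I$, the vector $\sqrt nh_{(u',0)}$ is standard Gaussian in $W'$ with centre $Z'$. Its norm is therefore $O_P(\sqrt t)$. Hence $\int\underline L=(1+o_P(1))(2t^{-3\Delta})^{4\Delta}\I=\I e^{o_P(t)}$. \qed

\section{Proof of Lemma \ref{lem:quad}}\label{app:quad}

Write $\|p\|_J$ for the supremum norm of a polynomial on $J$. Its Chebyshev coefficients are bounded by $\|p\|_J$, and Bernstein's growth bound is $|p(\theta)|\le e^{\kappa(\theta)\deg p}\|p\|_J$. If $\deg p\le2t$, Markov's inequality for polynomials shows that $|p|\ge\|p\|_J/2$ on an interval of length $ct^{-2}$. By A2,
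\begin{equation}\label{nik}
\|p\|_J^2\le t^C\int p^2dP_0.
\end{equation}
We also use the following criterion. \emph{If $k\sim t$ atoms lie within $o(1)$ of $J$ and $V^2\ge t^{-Ct}$, they are equidistributed.} Indeed, every weak limit of their empirical distribution is supported on $J$ and has logarithmic energy at most $0$. The minimum energy on $[-2,2]$ is $0$, attained only at $\mu_J$ \citep{ST}.

\paragraph{Part (i).} The ratio $H_{j+1}(P_0)/H_j(P_0)$ is the minimum of $\int p^2dP_0$ over monic $p$ of degree $j$. Such polynomials have $\|p\|_J\ge1$, and $\|T_j\|_J\le2$. By \eqref{nik}, the ratio lies in $[t^{-C},4]$ for $j\le2t$. This gives the upper bound and the last claim.

For the lower bound, let $\varphi_j=(j-\frac12)\pi/t$ and $I_j=\{2\cos\varphi:|\varphi-\varphi_j|\le1/(t\log t)\}$, for $j\le t$. At the nodes $2\cos\varphi_j$, discrete orthogonality gives $V^2=t(2t)^{t-1}$. The distance between two nodes is $4|\sin\frac{\varphi_i-\varphi_j}2\sin\frac{\varphi_i+\varphi_j}2|$, and both sines are at least $|i-j|/t$ in modulus. Moving the nodes inside the $I_j$ thus changes $\log V^2$ by at most $C\sum_{i\ne j}1/(|i-j|\log t)=O(t)$. By \eqref{heine},
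$$H_t(P_0)\ge t^te^{-Ct}\prod_jP_0(I_j).$$
Apply A2 with $q=\lceil t\log^2t\rceil$. All but $o(t)$ of the $I_j$ contain a cell of mass at least $q^{-a-\epsilon}$, and the others have mass at least $t^{-C}$. Since $\epsilon$ is arbitrary, the bound follows.

\paragraph{Part (ii).} Define a linear functional on polynomials of degree less than $2k$ by $\mathcal L(T_j)=\int T_j\,d(P_0-R)+u_j$, with $u_0=0$. Then $|\mathcal L(p)-\int p\,dP_0|\le Ct\xi\|p\|_J$. If $\deg p<k$, \eqref{nik} shows that $\mathcal L(p^2)$ and $\mathcal L(\theta p^2)$ differ from the corresponding $P_0$-integrals by at most $t^{-3}\int p^2dP_0$. So $\mathcal L$ is positive on squares, and Gauss quadrature represents it by a positive measure $Q$ with $k$ atoms. Moreover $H_k(Q)\sim H_k(P_0)$.

Let $p_j$ be the Lagrange polynomials of the atoms. Then $\theta_j=\mathcal L(\theta p_j^2)/\mathcal L(p_j^2)$ is within $t^{-2}$ of $J$, hence in $\Theta$, and $\kappa(\theta_j)\le1/t$. The growth bound gives $\|p_j\|_J\ge c$. Hence $\w_j=\mathcal L(p_j^2)\ge t^{-C}>\xi\ge R(\Theta)$. Since $V^2\ge H_k(Q)\ge t^{-Ct}$, the atoms are equidistributed.

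Finally, $V=\det(T_i(\theta_j))$. The sum $\sum_{i<k}T_i(\theta)^2$ is $2k+O(1)$ on compact subsets of $(-2,2)$, and it is $O(k)$ at every atom. Hadamard's inequality and equidistribution give $V^2\le(2t)^te^{o(t)}$. This yields the bound on $\prod_j\w_j=H_k(Q)/V^2$.

\paragraph{Part (iii).} Let $\deg p<k$ and $\int p^2dP_0=1$. By Lemma \ref{lem:lik}(i) and \eqref{nik},
\begin{equation}\label{gram}
\Big|\int p^2dP-1\Big|\le t^{-3},\qquad\int p^2(\theta/2)^\Delta dP\le2.
\end{equation}
So the atoms with $|\theta|>2+t^{-1/4}$ contribute at most $2(1+t^{-1/4}/2)^{-\Delta}=o(1/t)$ to $\int p^2dP$. At the other atoms $\kappa\le t^{-1/8}$, so $p^2\le t^C\exp(2t^{7/8})$. Any collection of these with total mass at most $\exp(-3t^{7/8})$ also contributes $o(1/t)$.

We may therefore keep at most $N(P)$ atoms, all within $t^{-1/4}$ of $J$, and obtain a measure $\tilde P$ with $\int p^2d\tilde P\ge1-1/t$ for all such $p$. Then $H_k(\tilde P)\ge H_k(P_0)/3$. By \eqref{heine}, $H_k(\tilde P)$ is a sum of at most $\binom{N(P)}k$ terms $H_k(P_S)$. Take the largest term and use $N(P)\le k+N(P-P_S)$.

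\paragraph{Part (iv).} Here $V^2\ge H_k(P_S)\ge t^{-C_3t}$ for a constant $C_3$, which gives equidistribution. For continuous $h$, Jensen's inequality gives
$$\frac1k\sum_j\log(k\w_j)\le\log\int e^hdP-\frac1k\sum_jh(\theta_j).$$
The moments of $P\in\B$ tend to those of $P_0$, so the right-hand side tends to $\log\int e^hdP_0-\int h\,d\mu_J$. The infimum of this quantity over $h$ is $-\mathcal K$. This proves the last claim.

For the remaining bound, fix $\epsilon\in(0,1/2)$ and let $J'=[-2+\epsilon,2-\epsilon]$. Apply A2 with $q=\lceil t^{1-\epsilon}\rceil$. Call a cell \emph{bad} if it or one of its neighbours has mass above $q^{-a+\epsilon}$. Let $\theta_j\in J$ be an atom outside the bad cells, and consider the polynomial
$$p(\theta)=\Big\{\frac{\sin((2l+1)\arcsin x)}{(2l+1)x}\Big\}^\nu,\qquad x=\frac{\theta-\theta_j}4,\quad l=\Big\lfloor\frac{k-1}{2\nu}\Big\rfloor.$$
It has degree less than $k$, $p(\theta_j)=1$, and $|p|\le1$ on $J$. For a large fixed $\nu$, $|p|\le t^{-a}$ at the points of $J$ with $|\theta-\theta_j|\ge4/q$. By \eqref{gram},
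\begin{equation}\label{light}
\w_j\le\int p^2dP\le2\int p^2dP_0\le Cq^{-a+\epsilon}.
\end{equation}

We claim that only $o(t)$ atoms of $S$ lie in the bad part of $J'$. That part is covered by $o(t)$ intervals of length $t^{-1-\delta/4}$. Fix $b\ge2$, and form as many disjoint groups as possible of $b$ atoms sharing such an interval. Let $G$ be the number of groups.

Now $H_k(P_S)$ is the squared determinant of the matrix with rows $\sqrt{\w_j}(T_i(\theta_j))_{i<k}$. By Lemma \ref{lem:lik}(i), each row has squared norm at most $24k$. In each group, factor out the weights, which are at most one, and replace the rows by divided differences of orders $0,\dots,b-1$. This factors out the Vandermonde product of the group, which is at most $t^{-(1+\delta/4)b(b-1)/2}$. On $J'$, Bernstein's inequality bounds the derivatives of order $l<b$ of the $T_i$ by $C_{b,\epsilon}t^l$. Hadamard's inequality gives
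$$t^{-C_3t}\le H_k(P_S)\le(C_{b,\epsilon}t)^t\,t^{-\delta Gb(b-1)/4}.$$
Hence $Gb\le4(C_3+2)t/\{\delta(b-1)\}$ for large $n$. Only $o(t)$ atoms of the bad part are left ungrouped, and $b$ is arbitrary, so the claim follows.

By equidistribution, \eqref{light} holds for at least $(\mu_J(J')-o(1))t$ atoms. The other weights are at most one. Letting $\epsilon\to0$ completes the proof. \qed

\section{Proof of Theorems \ref{th:main}, \ref{th:poisson} and \ref{th:post}}\label{app:main}

We compare every evidence with
$$\En=\I\,H_t(P_0)^{-2}\exp\Big(t\int\log g_0\,d\mu_J\Big).$$
If $Q$ is equidistributed with $t_\pm$ atoms, then $\prod_jg_0(\theta_j)$ equals the last factor up to $e^{o(t)}$. The error terms below are uniform in $K$ and $M$.

We use the identity $\E(\int h\,dP')^{-M}=\exp(-M\int\log h\,dG_0)$, valid for $P'\sim DP(M,G_0)$ and bounded $h\ge1$ \citep{CR}. Since $\Pr(\omega\le x)=\min(1,x^M)$, the Dirichlet Process remainder in Lemma \ref{lem:prior} satisfies
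\begin{equation}\label{mk}
\Pr\Big(\int e^{2k\kappa}dR\le x\Big)\le x^Me^{-2kM\bar\kappa},\quad\text{with equality if }x\le1.
\end{equation}

\subsection{Lower bounds}

Apply Lemma \ref{lem:prior} with $k=t_+$ and $F=\underline L(u)\mathbf 1\{\int e^{2k\kappa}dR\le\xi\}$. By Lemma \ref{lem:quad}(ii), a set $S$ with $F>0$ consists of the $k$ heaviest atoms of $P$. So $\sum_SF\le L_n(P)$. By Lemma \ref{lem:lik}(iv), Lemma \ref{lem:quad}(i)--(ii) and \eqref{mk},
\begin{align}
m_{DP}&\ge\En\,M^{t_+-1}\xi^M\exp\{-2t_+M\bar\kappa+o_P(t)\},\label{lowDP}\\
m_{t_+}&\ge\En\,\frac{t!\,\Gamma(t\alpha)}{\Gamma(\alpha)^t}\Big\{\frac{H_t(P_0)}{(2t)^t}\Big\}^\alpha e^{o_P(t)}.\label{lowFM}
\end{align}
For $M$ in a compact subset of $(0,\infty)$, these bounds exceed $e^{-\log^2n}$ with probability tending to one, even after multiplication by $\pi(t_+)$. By Lemma \ref{lem:lik}(ii), the complement of $\B$ is negligible. From now on, all evidences are restricted to $\B$.

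\subsection{Upper bounds}

Let $k=t_-$ and $X=\binom{k+N(R)}k$. Every discrete $P\in\B$ has a set $S$ as in Lemma \ref{lem:quad}(iii). Its remainder $R\le P$ belongs to the event $\mathcal A=\{\int e^{2k\kappa}dR\le6\}$. Lemmas \ref{lem:prior} and \ref{lem:lik}(iii) show that each evidence is at most
\begin{equation}\label{up}
\I\,H_t(P_0)^{-2}e^{o_P(t)}\;\E_R\big[X^2\,\mathbf 1_{\mathcal A}\sup D(Q)\big],
\end{equation}
where the supremum is over the measures $Q=P_S$ that can occur with remainder $R$.

\paragraph{Dirichlet Process.} We have $\prod_jg_0(\theta_j)\le X\exp\{t\int\log g_0\,d\mu_J+o(t)\}$. This follows from Lemma \ref{lem:quad}(iv) if $X\le t^t$, and from the boundedness of $\log g_0$ otherwise. By stick-breaking, $N(R)-1$ is stochastically dominated by a Poisson variable with mean $3Mt^{7/8}$. Also $X\le(1-\epsilon)^{-k}\epsilon^{-N(R)}$ for every $\epsilon\in(0,1)$. H\"older's inequality and \eqref{mk} give
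$$\log\E[X^3\mathbf 1_{\mathcal A}]\le(1-\epsilon)M(\log6-2k\bar\kappa)-3k\log(1-\epsilon)+C_\epsilon(1+Mt^{7/8}).$$
Since $\epsilon$ is arbitrary,
$$m_{DP}\le\En\,M^{t_--1}\exp\{-2tM\bar\kappa+(1+M)o_P(t)\}\quad\text{uniformly in }M>0.$$
With \eqref{lowDP}, this shows that, locally uniformly in $M$,
\begin{equation}\label{DP}
m_{DP}=\En\exp\{t(\log M-2M\bar\kappa)+o_P(t)\}.
\end{equation}
The function $\log M-2M\bar\kappa$ has its unique maximum at $M^*$. If $M$ is learned, Laplace's method and the uniform upper bound show that \eqref{DP} holds with $M=M^*$, and that the posterior of $M$ concentrates at $M^*$.

\paragraph{Finite mixtures.} By Lemma \ref{lem:quad}(iii), values $K<k$ contribute nothing. For $K=k+l$, we have $X\le\binom Kk$. Let
$$Y_K=\frac{K^K}{k^kl^l}=\inf_{0<\epsilon<1}(1-\epsilon)^{-k}\epsilon^{-l}\le(eK/k)^k.$$
The entropy bound on binomial coefficients, which holds for real arguments, gives $\binom Kk\le Y_K$ and $\Gamma(K\alpha)/\Gamma(l\alpha+1)\le\Gamma(k\alpha)Y_K^\alpha$. If $K\le t\log^2t$, then $\log Y_K=O(t\log\log t)$, so Lemma \ref{lem:quad}(iv) applies. By \eqref{up},
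\begin{equation}\label{upFM}
m_K\le\En\,Y_K^{3+\alpha}\,\frac{t!\,\Gamma(t\alpha)}{\Gamma(\alpha)^t}\,w_n^\alpha\,e^{o_P(t)},
\end{equation}
where $w_n$ is either of the bounds on $\prod_j\w_j$ in that lemma.

Suppose now that $K>t\log^2t$. Choose a set $O$ with $G_0(O)>0$ and $\inf_O\kappa>0$. For large $n$, $\mathcal A$ implies that $\omega\le1/2$ or $P'(O)\le G_0(O)/2$. The first event has probability $2^{-l\alpha}$. The second has probability at most $e^{-cl}$, by Chernoff's bound in the Gamma representation of the weights. The other factors in \eqref{up} are at most $\En K^{Ct}e^{o_P(t)}$. Hence $m_K\le\En\exp\{-ct\log^2t+o_P(t)\}$, which is negligible compared with $\pi(t_+)m_{t_+}$.

\subsection{Conclusion of the proofs}

By \eqref{lowFM}, \eqref{upFM} and Lemma \ref{lem:quad}(i), both $m_{t_+}$ and $\sup_Km_K$ equal
$$\En\exp\{(1+\alpha-a\alpha+o_P(1))\,t\log t\}.$$
Both $\pi(t_+)$ and $\sum_{K\ge t_-}\pi(K)$ equal $\exp\{-(\beta+o(1))t\log t\}$. Dividing by \eqref{DP} and using \eqref{t} proves Theorem \ref{th:main}.

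If $\beta>0$, the values $K\ge(1+\epsilon)t$ have prior mass $\exp\{-(1+\epsilon+o(1))\beta t\log t\}$, so their posterior mass tends to zero. The values $K<t_-$ are negligible as well. This completes the proof of Theorem \ref{th:post}.

For Theorem \ref{th:poisson}, Szeg\H{o}'s theorem for measures on $[-2,2]$ \citep[Section 1.9]{Sim} states that $H_{j+1}(P_0)/H_j(P_0)\to2e^{-\mathcal K}$. Hence $H_t(P_0)(2t)^{-t}=t^{-t}e^{-t\mathcal K+o(t)}$, which matches the second bound of Lemma \ref{lem:quad}(iv). Moreover $\pi(t_+)=\lambda^te^{o(t)}/t!$. For each $\epsilon\in(0,1)$ and large $n$,
$$\sum_{l\ge0}\pi(k+l)Y_{k+l}^{3+\alpha}\le\frac{(\lambda+\epsilon)^k}{k!\,(1-\epsilon)^{(3+\alpha)k}}\sum_{l\ge0}\Big(\frac{\lambda+\epsilon}{k\epsilon^{3+\alpha}}\Big)^l,$$
so the left-hand side is at most $\lambda^te^{o(t)}/t!$. By \eqref{lowFM}, \eqref{upFM} and Stirling's formula,
$$m_{FM}=\En\Big\{\lambda\,\frac{(\alpha/e)^\alpha}{\Gamma(\alpha)}\,e^{-\alpha\mathcal K}\Big\}^te^{o_P(t)}.$$
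Dividing by \eqref{DP} proves the theorem. \qed

\section{Proof of Theorem \ref{th:rough}}\label{app:rough}

Let $v=n^{1/(2\gamma+1)}$, so that $nv^{-2\gamma}=v$. Statements about the data hold with probability tending to one.

\paragraph{Preliminary bounds.} By B1, all ratios $f_P/f_Q$ are bounded. Hence $\E_0\log(f_0/f_P)\asymp\dd(P,P_0)^2$. Differentiating along the segment from $Q$ to $P$ gives
\begin{equation}\label{mean}
|\E_0\log(f_P/f_Q)|\le C\dd(P,Q)\{\dd(P,P_0)+\dd(Q,P_0)\}.
\end{equation}
For $l\le n$, the log-densities of mixtures with at most $l$ atoms have a $1/n$-net of size $n^{Cl}$ in supremum norm. Bernstein's inequality and a union bound give
\begin{equation}\label{dev}
\Big|\log\frac{L_n(P)}{L_n(Q)}-n\E_0\log\frac{f_P}{f_Q}\Big|\le C\dd(P,Q)\sqrt{nl\log n}+C\Big(1+l\Big\|\log\frac{f_P}{f_Q}\Big\|_\infty\Big)\log n.
\end{equation}
This holds simultaneously for all $l\le n$ and all $P,Q$ that equal $P_0$ or lie within total variation $1/n$ of a measure with at most $l$ atoms. In particular, for such $P$,
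\begin{equation}\label{sand}
-Cn\dd(P,P_0)^2-Cl\log n\le\log L_n(P)\le-cn\dd(P,P_0)^2+Cl\log n.
\end{equation}
If $Q$ has at most $l$ atoms, prescribing $l$ locations and stick-breaking fractions to precision $n^{-3}$ shows that
\begin{equation}\label{mass}
\Pi\{P:\|\log(f_P/f_Q)\|_\infty\le C/n\}\ge n^{-Cl}\quad\text{for }\Pi=\Pi_l\text{ and }\Pi=\Pi_{DP}.
\end{equation}
Taking $l=\lceil v\rceil$ and using B2 gives $m_{DP},m_{FM}\ge e^{-Cv\log n}$. Both evidences have expectation one, so $|\log BF|\le Cv\log n$. Put $k_0=c_0v(\log n)^{-1/(2\gamma)}$, with $c_0$ small.

\paragraph{The case $\beta>1$.} By B2 and \eqref{sand}, the values $K<k_0$ contribute at most half of $m_{FM}$. By Proposition \ref{prop:univ},
$$BF\le2n^M\sum_{K\ge k_0}\pi(K)(CK)^K\le e^{-ck_0\log n}.$$

\paragraph{The case $\beta<1$.} Under $\Pi_{DP}$, the number of sticks needed to leave mass at most $1/n$ is one plus a Poisson variable with mean $M\log n$. It exceeds $C_4v$ with probability at most $e^{-cC_4v\log n}$. For large $C_4$, Markov's inequality shows that this event contributes negligibly to $m_{DP}$. By \eqref{sand}, at least half of $m_{DP}$ then comes from measures $P$ that have mass at most $1/n$ outside $C_4v$ atoms and satisfy $\dd(P,P_0)\le Cv^{-\gamma}\sqrt{\log n}$.

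Fix $0<\delta<\min\{1,\gamma,(1-\beta)/\alpha\}$. Write such a $P$ as $(1-\omega)Q+\omega R$, where the probability measure $Q$ carries the $k\le C_4v$ atoms of weight at least $v^{-1-\delta}$. Then $\omega\le Cv^{-\delta}$. By B2, we can replace $R$ by a probability measure $R'$ with at most $l=\lceil v^{1-\delta/(2\gamma)}\rceil$ atoms, so that $P'=(1-\omega)Q+\omega R'$ satisfies
$$\dd(P,P')\le C\omega l^{-\gamma}\le Cv^{-\gamma-\delta/2},\qquad\|\log(f_P/f_{P'})\|_\infty\le Cv^{-\delta}.$$
By \eqref{mean} and \eqref{dev}, $L_n(P)\le L_n(P')\exp(v^{1-\delta/3})$. By B2 again, $c(k+l)^{-\gamma}\le\dd(P',P_0)$, so $k\ge k_0$.

Let $L^*(Q)$ be the supremum of $L_n((1-\omega)Q+\omega R')$ over $\omega\le1/2$ and over $R'$ with at most $l$ atoms. In terms of the normalised weights $w_j$ of $Q$, the intensity \eqref{palm} becomes
$$M^k\,\frac{dw}{\prod_jw_j}\,dG_0^{\otimes k}\times\frac{\omega^{M-1}}{1-\omega}\,d\omega.$$
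Therefore
\begin{equation}\label{sumk}
m_{DP}\le Ce^{v^{1-\delta/3}}\sum_{k_0\le k\le C_4v}\frac{M^k}{k!}\int_{\min_jw_j\ge v^{-1-\delta}}L^*(Q)\,\frac{dw}{\prod_jw_j}\,dG_0^{\otimes k}.
\end{equation}

Under $\Pi_{k+l}$, the mixing measure is $(1-\omega)Q+\omega R'$ with independent $Q\sim\Pi_k$, $R'\sim\Pi_l$ and $\omega\sim\mathrm{Beta}(l\alpha,k\alpha)$. For $x\in[0,1/2]$, the interval $[x+1/n,x+2/n]$ has probability at least $n^{-Cl}3^{-k\alpha}$ under the law of $\omega$. With \eqref{mass}, this gives
$$m_{k+l}\ge n^{-Cl}3^{-k\alpha}\,\frac{\Gamma(k\alpha)}{\Gamma(\alpha)^k}\int L^*(Q)\prod_jw_j^{\alpha-1}\,dw\,dG_0^{\otimes k}.$$
We have $k=v^{1+o(1)}$, $l\log n=o(k)$ and $v^{1-\delta/3}=o(k)$. So the contribution of $k$ to \eqref{sumk} is at most $\pi(k+l)m_{k+l}$ times
$$\frac{C^kv^{(1+\delta)\alpha k}}{\pi(k+l)\,k!\,\Gamma(k\alpha)}=v^{-(1-\beta-\alpha\delta+o(1))k}.$$
Summing over $k\ge k_0$ gives $m_{DP}\le e^{-ck_0\log n}m_{FM}$. \qed

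\paragraph{Verification of Remark \ref{rem:matern}.} The kernel is proportional to $\|y\|^\nu K_\nu(\|y\|)$, with $K_\nu$ the modified Bessel function and $\nu=(r-d)/2\ge1/2$. Hence $\|\nabla\log f\|=K_{\nu-1}/K_\nu\le1$, and each derivative of $f$ is bounded by a multiple of $f$ away from the origin.

We have $\dd(P,Q)\asymp\|P-Q\|_{H^{-r}}$. Indeed, $\|f_P-f_Q\|_2\asymp\|P-Q\|_{H^{-r}}$ by Plancherel's theorem, and $f_0$ is bounded, and bounded below on compact sets. Far from $\Theta$, duality gives $|f_P-f_Q|\le Cf_0\|P-Q\|_{H^{-r}}$.

For the upper bound in B2, cut $\Theta$ into about $K$ equal cubes. Cut a cube of mass $p$ into about $x=\max(1,Kp)$ equal subcubes. On each of the $O(K)$ subcubes, Carath\'eodory's theorem replaces $P$ by $O(1)$ atoms with the same moments of degree less than $r$. By the Bramble--Hilbert lemma, the squared $H^{-r}$ error is at most
$$C\sum p^2(Kx)^{1-2r/d}\le CK^{-1-2r/d}\sum x\le CK^{-2r/d}.$$

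For the lower bound, place $2K$ disjoint cubes of side of order $K^{-1/d}$ in the given ball. A measure with at most $K$ atoms leaves $K$ of them empty. The sum of smooth bumps of height one on these cubes has $P_0$-integral at least $c$ and $H^r$ norm at most $CK^{r/d}$. Hence $e_K(P_0)\ge cK^{-r/d}$.

\end{document}
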